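# Sharp Strong Laws of Large Numbers for Subsamples of Stationary Mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a strictly stationary ρ-mixing sequence, with terms distributed like an integrable variable $Y$, be observed at deterministic times $t_n=O(nw(n))$. Here $w\ge2$ is nondecreasing and $\log w(x)/\log x$ is eventually nonincreasing. The strong law of large numbers holds for all such sequences and times if and only if $\mathbf E\{|Y|\log w(|Y|)\}<\infty$. More generally, we give a necessary and sufficient integral test in terms of the marginal distribution, the function $w$, and bounds on both the ρ- and the α-mixing coefficients, provided that the ρ-bound is below one at some lag. The counterexamples show that the $L\log L$ condition in Walk's strong laws under ρ-mixing and polynomial α-mixing cannot be dropped for any marginal distribution. They also show that, for $1<p<2$, Shao's condition $\sum\rho_{2^n}<\infty$ in the Marcinkiewicz-Zygmund law is optimal even for strictly stationary sequences.

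## 1 Introduction

By Birkhoff's theorem, a finite mean suffices for the strong law of large numbers for a stationary ergodic sequence. If some observations are missing, the remaining ones are identically distributed and inherit all mixing bounds, but in general they are not stationary. For identically distributed sequences, Walk (2009), Theorem 2, proves the strong law in three situations:

- a finite mean and $\sum\rho_n/n<\infty$ (see also Shao (1995));
- an $L\log L$ moment and ρ-mixing without a rate;
- an $L\log L$ moment and α-mixing at a polynomial rate.

Rio (1995; 2017, Chapter 3) has a sufficient condition for general α-mixing rates, and Berbee (1987) treats bounded variables. These results take no account of how many observations are missing.

In ergodic theory, pointwise convergence along a subsequence can fail even for bounded functions (Krengel (1971)), and the required integrability can depend on the subsequence (Bellow (1989)). Those examples impose no mixing condition on the observed process. We determine how much integrability is needed when such conditions are imposed.

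Section 2 states the main result, an exact test involving the marginal distribution, two mixing rates and the sparsity of the observations (Theorem 1). Without prescribed rates, observing a fraction $1/w$ of a stationary ρ-mixing sequence costs exactly the factor $\log w$ in the moment condition (Corollary 1). Thus a positive fraction requires $L^1$, a fraction $1/\log n$ requires $L\log\log L$, and a polynomially small fraction requires $L\log L$.

Section 3 proves sufficiency. It combines a telescoping inequality for stationary sequences with a decomposition of Calderón-Zygmund type. Such decompositions were used together with $L_2$ estimates for sparse ergodic averages by Urban and Zienkiewicz (2007) and LaVictoire (2009).

Section 4 proves necessity, with a stationary sequence whose large values occur in branching clusters. Superposing independent rare components is a familiar device in counterexamples to the central limit theorem; compare Bradley (1987). Section 5 applies the same construction to the Marcinkiewicz-Zygmund law (Theorem 2).

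## 2 Strong laws of large numbers along subsequences

For a sequence $(Y_t)$, consider the σ-algebras generated by $(Y_t)_{t\le k}$ and by $(Y_t)_{t\ge k+n}$. We denote by $\rho_n$, $\alpha_n$ and $\beta_n$ the suprema over $k$ of, respectively, their maximal correlation, $\sup_{A,B}|P(A\cap B)-P(A)P(B)|$, and the total variation distance between the joint law and the product law. Then $\alpha_n\le\beta_n$.

*Stationary* means strictly stationary and indexed by $\mathbb Z$. A *sampling sequence* is a deterministic sequence $t_1<t_2<\dots$ in $\mathbb N$. The mixing coefficients of $(Y_{t_i})$ do not exceed those of $(Y_t)$.

We make the following assumptions.

**(A)** $(r_n)$ and $(a_n)$ are nonincreasing sequences in $[0,1]$, and $r_n<1$ for some $n$.

**(B)** Either $w:[0,\infty)\to[2,\infty)$ is nondecreasing and $\log w(x)/\log x$ is nonincreasing for large $x$, or $w\equiv\infty$.

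The choice $w\equiv\infty$ will mean that the sampling is unrestricted. We also write $r(n)$ and $a(n)$ for $r_n$ and $a_n$. For a real random variable $Y$ and $0<u\le1$ set
$$Q(u):=\inf\{y\ge0;\ P(|Y|>y)\le u\},\qquad H(u):=\sum_{n:\ a_n>nu}\frac{r_n}{n}.$$
Both functions are nonincreasing. Let $\kappa(u)$ be the number of integers $i\ge0$ with $a(2^i)>2^iu$. Then $\kappa(2^{-j})\le j$, and dyadic grouping gives
$$H(u)\le\sum_{0\le i<\kappa(u)}r(2^i)\le2H(u),\qquad H(u)\le1+\log(1/u).\tag{1}$$

**Theorem 1.** *Assume (A), (B) and $\mathbf E|Y|<\infty$.*

*a) Suppose that*
$$\int_0^1Q(u)\,\min\{H(u),\ \log w(Q(u))\}\,du<\infty.\tag{2}$$
*Let $(Y_t)$ be stationary, with terms distributed like $Y$, and with $\rho_n\le r_n$ and $\alpha_n\le a_n$ for all $n$. Then each sampling sequence with $t_n=O(nw(n))$ satisfies*
$$\frac1n\sum_{i=1}^nY_{t_i}\to\mathbf EY\quad a.s.\tag{3}$$
*For $w\equiv\infty$, stationarity may be replaced by identical distribution.*

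*b) Suppose that (2) fails. Then there are a stationary sequence $(Y_t)$, with terms distributed like $Y$ and with $\rho_n\le r_n$ and $\beta_n\le a_n$ for all $n$, and a sampling sequence with $t_n\le nw(n)$ for all $n$, such that*
$$\limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^nY_{t_i}\Big|=\infty\quad a.s.\tag{4}$$

**Corollary 1.** *Let $w$ be finite and satisfy (B), and let $\mathbf E|Y|<\infty$. Then (3) holds for all stationary ρ-mixing sequences with terms distributed like $Y$ and all sampling sequences with $t_n=O(nw(n))$ if and only if*
$$\mathbf E\{|Y|\log w(|Y|)\}<\infty.\tag{5}$$
*If (5) fails, then (4) holds for some such sampling sequence and some such $(Y_t)$ which also satisfies $\beta_n=O(n^{-A})$ for every $A>0$.*

*Remark 1.*

a) Take $w(x)=\max\{2,x\}$. For every integrable $Y$ with $\mathbf E\{|Y|\log_+|Y|\}=\infty$, the sequence $(Y_{t_i})$ of Corollary 1 satisfies the mixing hypotheses of both Theorem 2a₁ and Theorem 2b of Walk (2009), and it violates the strong law. For a constant predictor the Nadaraya-Watson estimate is an arithmetic mean. Hence the moment condition in Theorem 3b of that paper is best possible as well.

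b) For $w\equiv\infty$, Theorem 1a contains Walk's Theorem 2a, where $H$ is bounded, and his Theorem 2a₁, by (1). It also lets the two rates act together. Take $r_n=(\log(n+2))^{-s}$ with $0<s<1$, and $a_n=e^{-n}$. Then $H(u)$ is of order $(\log\log(1/u))^{1-s}$ as $u\to0$, so the exact moment condition is $L(\log\log L)^{1-s}$. Rio's condition for this α-mixing rate is $L\log\log L$.

c) The case $r_n\equiv1$ is excluded by (A) and is not treated here.

## 3 Sufficient conditions

In this section $(Y_t)$ satisfies $\rho_n\le r_n$ and $\alpha_n\le a_n$. Fix $k_0$ with $r^*:=r(2^{k_0})<1$, fix $\gamma\in(0,1)$ with $1+r^*\le2^\gamma$, and set $\delta:=(1-\gamma)/2$. The letter $C$ denotes constants which may change from line to line.

The first lemma is standard (compare Ibragimov (1975) and Peligrad (1992)). We prove it in the form needed.

**Lemma 1.** *a) Let $D_1,\dots,D_m$ be successive nonempty intervals of indices, and let $D_0$ and $D_{m+1}$ consist of all smaller and all larger indices. If $V_l$ is a square integrable function of the $Y_t$ with $t\in D_{l-1}\cup D_l\cup D_{l+1}$, then*
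$$\mathbf{Var}\sum_{l=1}^mV_l\le Cm^\gamma\sum_{l=1}^m\mathbf{Var}\,V_l.$$

*b) Let $I_t$ be a $\{0,1\}$-valued function of $Y_t$, with $\mathbf EI_t=u>0$ for all $t$. A sum of $2^h$ consecutive $I_t$ has variance at most $C2^hu\exp\big(4\sum_{0\le i\le h/4}r(2^i)\big)$.*

*Proof.* a) Split the $l$ into residue classes modulo $2^{k_0}+2$. Within a class, the underlying index sets are at distance at least $2^{k_0}$. Repeated halving, with $\mathbf{Var}(U+V)\le(1+r^*)(\mathbf{Var}\,U+\mathbf{Var}\,V)$, produces the factor $(1+r^*)^{\lceil\log_2m\rceil}\le2m^\gamma$. The number of classes is constant.

b) Let $s_h$ be the supremum of the standard deviations of such sums. In a sum of length $2^{h+1}$, shift the second half by $g=2^{\lfloor h/4\rfloor}$ places. This yields
$$s_{h+1}\le(2(1+r_g))^{1/2}s_h+2g\sqrt u.$$
Thus $v_h:=s_h(2^hu)^{-1/2}$ satisfies $v_0\le1$ and $v_{h+1}\le e^{r_g/2}v_h+2^{1-h/4}$. Now iterate. □

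The next lemma uses both mixing rates. It shows that, for events of probability $u$, only the lags counted in $H(u)$ matter.

**Lemma 2.** *There are $q\in(1,2)$ and positive $\eta,K,C$, depending only on $(r_n)$, with the following property. For $I_t$ as in Lemma 1b and integers $0\le j\le k$ with $2^ju\le1$,*
$$\mathbf E\Big|2^{j-k}\sum_{t=1}^{2^k}(I_t-u)\Big|^q\le C\,2^ju\;2^{KH(u)-\eta(k-j)}.$$

*Proof.* Choose $q\in(1,2)$ with $\sigma:=1-q(1+\gamma)/2>0$. In the first step we show that each sum $T$ of $2^j$ consecutive indicators satisfies
$$\mathbf ET^q\le C\,2^ju\,2^{KH(u)}.\tag{6}$$
Put $\kappa:=\kappa(u)$, so that $a(2^\kappa)\le2^\kappa u$. Put $h:=\min\{j,\lceil1/\sigma\rceil\kappa\}$ and $M:=2^h$. By monotonicity of $(r_n)$ and (1),
$$\sum_{0\le i\le h/4}r(2^i)\le1+2\lceil1/\sigma\rceil H(u).$$
Since $Mu\le1$, Lemma 1b shows that a sum of $M$ consecutive indicators has second moment at most $CMu2^{KH(u)}$. The sum is integer-valued, so its $q$-th moment obeys the same bound. This proves (6) if $h=j$.

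Otherwise divide the indices into blocks of length $M$, and treat odd and even blocks separately. For $m=M,2M,\dots,2^{j-1}$, let $G(m)$ be the supremum of the $q$-th moments of sums over $m/M$ successive blocks of the same parity.

The two halves $U,V$ of such a sum with $2m$ terms are at distance at least $M\ge2^\kappa$. By Lemma 1a and $mu\le1$, their second moments are at most $Cm^{1+\gamma}u$. Also $\mathbf EU^{q/2}\le\mathbf EU=mu$, and likewise for $V$.

We use Davydov's inequality $|\mathbf{Cov}(f,g)|\le8\alpha^{1-2/s}\|f\|_s\|g\|_s$, where $s>2$ and $\alpha$ is the α-coefficient between $f$ and $g$ (see Doukhan (1994), Section 1.2.2). With $s=4/q$ it gives
$$\mathbf E(UV)^{q/2}\le(mu)^2+C(2^\kappa u)^{1-q/2}(m^{1+\gamma}u)^{q/2}\le(mu)^2+C2^\kappa u\,m^{1-\sigma}.$$
Since $(U+V)^q\le U^q+V^q+2(UV)^{q/2}$, we obtain
$$\frac{G(2m)}{2m}\le\frac{G(m)}m+mu^2+C2^\kappa u\,m^{-\sigma}.$$
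The last two terms sum over $m$ to at most $Cu$, because $2^ju\le1$ and $M^\sigma\ge2^\kappa$. This proves (6).

In the second step we divide $\{1,\dots,2^k\}$ into $m=2^{k-j}$ blocks of length $2^j$. Consider the linear map $(V_l)\mapsto\sum_l(V_l-\mathbf EV_l)$, where $V_l$ is a function of the $l$-th block. With the norm $(\sum_l\mathbf E|V_l|^s)^{1/s}$ on its domain, its norm into $L_s$ is at most $2$ for $s=1$. By Lemma 1a it is at most $Cm^{\gamma/2}$ for $s=2$. The Riesz-Thorin theorem yields
$$\mathbf E\Big|\sum_l(V_l-\mathbf EV_l)\Big|^q\le Cm^{\gamma(q-1)}\sum_l\mathbf E|V_l|^q.$$
Together with (6), this gives the assertion with $\eta=(1-\gamma)(q-1)$. □

Stationarity enters through the following inequality, which needs no mixing rate.

**Lemma 3.** *Let $(Y_t)$ be stationary, let $Z_t=f(Y_t)\ge0$ be integrable, and set $\bar Z_h:=2^{-h}\sum_{t=1}^{2^h}Z_t$. For $\lambda>0$ with $\lambda\ge2\mathbf EZ_0$,*
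$$\sum_{h\ge k_0}P(\bar Z_h\ge\lambda)\le\frac{64\,\mathbf EZ_0}{(1-r^*)\lambda}.$$

*Proof.* For $x\ge0$ set $\psi(x):=\min\{x,\lambda\}$ and $\varphi(x):=2\int_0^x\psi$. Since $\varphi''=2\cdot1_{[0,\lambda]}$ almost everywhere,
$$\varphi(x)-\varphi(y)-\varphi'(y)(x-y)\ge(\psi(x)-\psi(y))^2\qquad(x,y\ge0).$$
The variable $\bar Z_{h+2}$ is the mean of four successive block averages $U_1,\dots,U_4$, each distributed like $\bar Z_h$. Put $x=U_i$ and $y=\bar Z_{h+2}$, and average over $i$. The linear terms cancel, so for $h\ge k_0$
$$\mathbf E\varphi(\bar Z_h)-\mathbf E\varphi(\bar Z_{h+2})\ge\tfrac18\mathbf E(\psi(U_1)-\psi(U_3))^2\ge\tfrac14(1-r^*)\mathbf{Var}\,\psi(\bar Z_h).$$
The left side telescopes. Its sum over $h\ge k_0$ is at most $4\lambda\mathbf EZ_0$, because $0\le\varphi(x)\le2\lambda x$. Finally, $\mathbf E\psi(\bar Z_h)\le\lambda/2$ implies $\mathbf{Var}\,\psi(\bar Z_h)\ge(\lambda/2)^2P(\bar Z_h\ge\lambda)$. □

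*Remark 2.* Apply Lemma 1a to a bounded truncation of $Y_t$, and Lemma 3 to the modulus of the remainder. It follows that the law of Spitzer (1956),
$$\sum_n\frac1nP\Big(\Big|\frac1n\sum_{t=1}^nY_t-\mathbf EY_0\Big|>\varepsilon\Big)<\infty\qquad(\varepsilon>0),$$
holds for every integrable stationary sequence with $\rho_n<1$ for some $n$.

**Lemma 4.** *Let $j$ range over a subset of $\mathbb N$. Let $b_j\ge0$, let $d_j\ge0$ be nondecreasing, and let $\sum_jb_j(1+d_j)<\infty$. Suppose that $\mathbf E|X_{j,k}|\le2b_j$ for all $k\in\mathbb N$ and that, for some $q>1$ and $\eta>0$,*
$$\mathbf E|X_{j,k}|^q\le Cb_j2^{-\eta(k-j-d_j)}\qquad(k\ge j+d_j).$$
*Then $\sum_{j:\,j-d_j\le k}|X_{j,k}|\to0$ a.s. as $k\to\infty$.*

*Proof.* The sum of $\mathbf E|X_{j,k}|$ over all pairs with $|k-j|\le d_j$ is finite. For pairs with $k>j+d_j$ put $e_{j,k}:=2^{-\eta(k-j-d_j)/q}$. The sums of these weights over $k$ are bounded. So are their sums over $j$, because the numbers $j+d_j$ are at mutual distance at least one. By Hölder's inequality,
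$$\sum_k\mathbf E\Big(\sum_{j:\,j+d_j<k}|X_{j,k}|\Big)^q\le C\sum_k\sum_{j:\,j+d_j<k}e_{j,k}^{1-q}\,\mathbf E|X_{j,k}|^q\le C\sum_jb_j<\infty.\qquad\square$$

*Proof (of Theorem 1a).* Multiplying $w$ by a constant $c\ge1$ affects neither (B) nor (2), so we may assume $t_n\le nw(n)$. Put
$$u_j:=P(|Y|>2^{j-1}),\qquad b_j:=2^ju_j,\qquad\omega_j:=\log_2w(2^j),$$
and ignore layers $j$ with $u_j=0$. Then $\sum_{j\ge1}b_j\le4\mathbf E|Y|$. Since $Q(u)>2^{j-1}$ for $u<u_j$, the sum $\sum_{j\ge1}b_j\min\{H(u_j),\log w(2^{j-1})\}$ is at most four times the integral in (2).

We split the layers into sets $J'$ and $J''$ such that
$$\sum_{j\in J'}b_jH(u_j)<\infty,\qquad\sum_{j\in J''}b_j\omega_{j+1}<\infty.\tag{7}$$
If $\omega_j/j\to0$, take $J'':=\{j;\ \log w(2^{j-1})<H(u_j)\}$ and note that $\omega_{j+1}\le C\omega_{j-1}$. Otherwise $\omega_j\ge cj$ for some $c>0$, and we take $J'':=\emptyset$. In that case (7) follows from (1): if $u_j\ge4^{-j}$ then $H(u_j)\le C\omega_{j-1}$, and if $u_j<4^{-j}$ then $b_jH(u_j)\le Cj2^{-j}$.

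For large $j_0$ write
$$|Y_t|1_{\{|Y_t|>2^{j_0-1}\}}\le\sum_{j\ge j_0}2^j1_{\{|Y_t|>2^{j-1}\}}=Z'_t+Z_t,$$
where $Z'_t$ collects the layers in $J'$ and $Z_t$ those in $J''$.

Theorem 1a of Walk (2009) gives the strong law for nonnegative variables with bounded means whose partial sums $S_n$ satisfy $\sum n^{-3}\mathbf{Var}\,S_n<\infty$. After adding a constant, it applies to the bounded variables $Y_{t_i}1_{\{|Y_{t_i}|\le2^{j_0-1}\}}$, by Lemma 1a. It therefore suffices to prove
$$\limsup_{k\to\infty}2^{-k}\sum_{i=1}^{2^k}(Z'_{t_i}+Z_{t_i})\le C\sum_{j\ge j_0}b_j\quad a.s.\tag{8}$$
with $C$ independent of $j_0$. Indeed, passing from dyadic $n$ to all $n$ costs only a factor two, and we can then let $j_0\to\infty$.

In the first step we treat $Z'$. We may assume $b_j\le1$ for $j\ge j_0$. By the Borel-Cantelli lemma, almost surely $|Y_{t_i}|\le2^{j-1}$ for all large $j$ and all $i\le2^j$. So for large $k$ only the layers $j\le k$ contribute. Apply Lemma 2 to the sequence $(Y_{t_i})$. Together with (7), it allows us to use Lemma 4 with
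$$X_{j,k}:=2^{j-k}\sum_{i=1}^{2^k}\big(1_{\{|Y_{t_i}|>2^{j-1}\}}-u_j\big),\qquad d_j:=KH(u_j)/\eta.$$
Hence the contribution of $Z'$ to (8) is at most $\sum_{j\ge j_0}b_j$. Stationarity has not been used, so the case $w\equiv\infty$ is settled.

For $Z$ we may assume $\omega_j/j\to0$. Take $j_0\ge k_0$ so large that $\mathbf EZ_0\le1/16$, that $\omega_h\le\delta h$ for $h\ge j_0$, and that the ratio in (B) is nonincreasing on $[2^{j_0},\infty)$. Note that $Z_t=0$ or $Z_t\ge2^{j_0}$. If $j$ is the highest layer contributing to $Z_0$, then $Z_0<2^{j+1}$. Thus (7) gives $\mathbf E\{Z_0\log w(Z_0)\}<\infty$.

In the second step we show that $\pi_h:=P(\bar Z_{h+2}\ge1/4)$ satisfies
$$\sum_{h\ge j_0}\pi_h\le\frac{256\,\mathbf EZ_0}{1-r^*},\qquad\sum_{h\ge j_0}\omega_h\pi_h<\infty.\tag{9}$$
The first bound is Lemma 3. For the second, group the $h\ge j_0$ according to $\omega_h\in[2^g,2^{g+1})$. Let $h_g$ be the least member of a nonempty group, and split $Z_t$ at the level $2^{\delta h_g}$.

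For $h$ in this group, Lemma 1a and Chebyshev's inequality show that the average of the lower part reaches $1/8$ with probability at most $C2^{-\delta h}$. We have $\sum\omega_h2^{-\delta h}<\infty$. By Lemma 3, the upper parts contribute to $\sum\omega_h\pi_h$ at most
$$C\,\mathbf E\Big\{Z_0\sum_g2^g1_{\{Z_0>2^{\delta h_g}\}}\Big\}\le C\,\mathbf E\{Z_0\log w(Z_0)\}<\infty.$$
Here we used that $Z_0>2^{\delta h_g}$ implies $2^g\le\log_2w(Z_0^{1/\delta})\le\delta^{-1}\log_2w(Z_0)$. This proves (9).

In the third step we decompose $Z$. For $h\ge j_0$ set
$$N_h(t):=\sum_{|s-t|<2^h}Z_s,\qquad Z_t^{[h]}:=Z_t1_{\{2^h\le N_h(t)<2^{h+1}\}},\qquad B_h:=\mathbf EZ_0^{[h]}.$$
If $Z_t>0$, then $N_{j_0}(t)\ge2^{j_0}$. Since $P(N_h(t)\ge2^h)\le\pi_h$, there is then almost surely a largest $h$ with $N_h(t)\ge2^h$. For this $h$ we have $N_h(t)\le N_{h+1}(t)<2^{h+1}$. Therefore
$$Z_t\le\sum_{h\ge j_0}Z_t^{[h]}\quad a.s.$$

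Let $D$ be an interval of $2^h$ integers. If $Z_t^{[h]}>0$ for some $t\in D$, then $N_h(t)$ includes all terms from $D$. Moreover, the sum of $Z$ over a fixed interval of length $2^{h+2}$ around $D$ is then at least $2^h$. Consequently
$$\sum_{t\in D}Z_t^{[h]}<2^{h+1},\qquad P\Big(\sum_{t\in D}Z_t^{[h]}>0\Big)\le\pi_h,\qquad B_h\le2\pi_h.\tag{10}$$

Put $d_h:=\omega_h/\delta$. If $h-d_h>k$, then $t_{2^k}\le2^{k+\omega_k}\le2^h$. By (9), (10) and the Borel-Cantelli lemma, almost surely $Z^{[h]}$ vanishes on $[1,2^h]$ for all large $h$. So for large $k$ only the $h$ with $h-d_h\le k$ contribute.

Let $X_{h,k}:=2^{-k}\sum_{i\le2^k}(Z_{t_i}^{[h]}-B_h)$ and $k\ge h+d_h$. Cover $[1,t_{2^k}]$ by at most $2^{k+\omega_k-h+1}$ successive intervals of length $2^h$. Let $V_l$ be the sum of the $Z_{t_i}^{[h]}$, $i\le2^k$, with $t_i$ in the $l$-th interval. It depends only on the $Y_t$ in this interval and its two neighbors. By (10), $\sum_l\mathbf EV_l^2\le2^{h+1+k}B_h$. By (B), $\omega_k\le\omega_h+\delta(k-h)$. Lemma 1a now yields
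$$\mathbf EX_{h,k}^2\le CB_h2^{\gamma\omega_k-2\delta(k-h)}\le CB_h2^{-\delta(k-h-d_h)}.$$
By (9) and (10), $\sum B_h(1+d_h)<\infty$, so Lemma 4 applies. The contribution of $Z$ to (8) is thus at most $\sum_hB_h\le512\,\mathbf EZ_0/(1-r^*)$. This proves (8). □

## 4 Stationary counterexamples

Set
$$\theta_i:=r(2^i)/24\quad(i\ge1),\qquad L_m:=\prod_{i=1}^m(1+\theta_i).$$
An *$m$-cluster* is a random nonempty subset of $\{0,\dots,2^m-1\}$, defined recursively. The $0$-cluster is $\{0\}$. For $m\ge1$ we select both halves of the interval with probability $\theta_m$, and each half alone with probability $(1-\theta_m)/2$. Each selected half receives an independent translated $(m-1)$-cluster. This is a form of fractal percolation conditioned on survival. Each point belongs to an $m$-cluster with probability $2^{-m}L_m$.

**Lemma 5.** *a) Let $s\ge0$ be an integer with $2^s\le L_m$. With probability at least $1/12$, an $m$-cluster has at least $2^{-s-1}L_m$ points in a given residue class modulo $2^s$.*

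*b) Let $\Gamma$ be an $m$-cluster with probability $\varepsilon\le\theta_m$, and empty otherwise. Let $c\in\{1,\dots,2^m-1\}$ be an odd multiple of $2^{l-1}$. Then the maximal correlation of $\Gamma^-:=\Gamma\cap[0,c)$ and $\Gamma^+:=\Gamma\cap[c,2^m)$ is at most $r(2^l)$.*

*Proof.* a) For $s\le i\le m$, the number of points of an $i$-cluster in the class has mean $\mu_i=2^{-s}L_i$. Its second factorial moment $f_i$ satisfies $f_s=0$ and
$$f_i=(1+\theta_i)f_{i-1}+2\theta_i\mu_{i-1}^2.$$
By induction $f_i\le2\mu_i^2$. Since $\mu_m\ge1$, the second moment for $i=m$ is at most $3\mu_m^2$. Now apply the Paley-Zygmund inequality.

b) Let $f=f(\Gamma^-)$ and $g=g(\Gamma^+)$, normalized by $f(\emptyset)=g(\emptyset)=0$. First let $\Gamma$ be an $m$-cluster. We show
$$\mathbf E|fg|\le18\,\theta_l\|f\|_2\|g\|_2.\tag{11}$$
For $l\le i\le m$, let $D_i$ be the dyadic interval of length $2^i$ containing $c-1$ and $c$. Let $D_{l-1}$ be the left half of $D_l$. The sets $\Delta_{l-1}:=D_{l-1}$ and $\Delta_i:=D_i\setminus D_{i-1}$, $l\le i\le m$, partition the interval, and each lies on one side of the cut.

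Let $I$ be the least $i$ for which $\Gamma$ meets $\Delta_i$, and put $\nu_i:=P(I=i)$. Then
$$\nu_{l-1}=\prod_{h=l}^m\frac{1+\theta_h}2,\qquad\nu_i=\frac{1-\theta_i}2\prod_{h=i+1}^m\frac{1+\theta_h}2\quad(i\ge l).$$
Since $\theta_h\le1/24$, we have $(\nu_i/\nu_j)^{1/2}\le\frac32(\frac34)^{j-i}$ for $i<j$.

Given $I=i$, the sets $\Gamma\cap\Delta_h$, $h\ge i$, are independent, and $\Gamma\cap\Delta_i$ is a cluster in $\Delta_i$. For $h>i$, the set $\Gamma\cap\Delta_h$ is a cluster in $\Delta_h$ with probability $2\theta_h/(1+\theta_h)\le2\theta_l$, and is empty otherwise.

Put $z_i:=\mathbf E\{|f|\mid I=i\}$ if $\Delta_i$ lies on the left, and $z_i:=\mathbf E\{|g|\mid I=i\}$ if it lies on the right. The sum of $\nu_iz_i^2$ over the left indices is at most $\mathbf Ef^2$, and the sum over the right indices is at most $\mathbf Eg^2$.

If $fg\ne0$, both sides are occupied. Let $i<j$ be the least occupied indices of the two sides. Given $I=i$, the two sides are independent. Given also the value of $j$, the side containing $\Delta_j$ has the same law as it has under $I=j$. So the pair $(i,j)$ contributes at most $2\theta_l\nu_iz_iz_j$ to $\mathbf E|fg|$. Hence
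$$\mathbf E|fg|\le3\theta_l\sum_{i\text{ left}}\ \sum_{j\text{ right}}(3/4)^{|i-j|}\,\sqrt{\nu_i}\,z_i\,\sqrt{\nu_j}\,z_j.$$
The Cauchy-Schwarz inequality and $\sum_{d\ne0}(3/4)^{|d|}=6$ give (11).

For the $\Gamma$ of the lemma, both sides of (11) are multiplied by $\varepsilon$, so (11) remains true. Moreover $|\mathbf Ef|\le\sqrt\varepsilon\|f\|_2$, and likewise for $g$. The correlation is therefore at most $(18\theta_l+\varepsilon)/(1-\varepsilon)\le24\theta_l$. □

Let $F$ be the distribution of $Y$, and let $F^{-1}$ be its left-continuous quantile function. Set
$$y_j:=\max\{0,F^{-1}(1-2^{-j})\},\qquad\kappa_j:=\kappa(2^{-j}),\qquad\bar m_j:=\lfloor\kappa_j/4\rfloor\le j/4.$$
By (1) and the monotonicity of $(r_n)$, we have $H(2^{-j})\le3+96\sum_{i=1}^{\bar m_j}\theta_i$. Since $\log_2(1+x)\ge x$ on $[0,1]$,
$$L_{\bar m_j}\ge\tfrac12\exp\big(H(2^{-j})/140\big).\tag{12}$$

The process is built as follows. Assume that all $r_n$ are positive. Let $\mathcal J\subset\mathbb N$ be a set of *levels* $j$ with $y_j>0$ and $\kappa_j\ge5$, and let integers $1\le m_j\le\bar m_j$ be given. Choose $E_j\in\mathbb N$ and $\varepsilon_j\le\theta_{m_j}$ with
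$$E_j\varepsilon_j=2^{-j-1}/L_{m_j}.$$
For $j\in\mathcal J$, $x\in\mathbb Z$ and $1\le e\le E_j$, take independent random sets $\Gamma_{j,x,e}$, called *components*. The component $\Gamma_{j,x,e}$ is an $m_j$-cluster in the interval $[x,x+2^{m_j})$ with probability $\varepsilon_j$, and is empty otherwise.

**Lemma 6.** *Let $\mathbf E|Y|<\infty$. There are a stationary sequence $(Y_t)$ with marginal $F$, $\rho_n\le r_n$ and $\beta_n\le a_n$, and integrable i.i.d. variables $\xi_t$ independent of the components, such that*
$$Y_t\ge-|\xi_t|\ \text{ for all }t,\qquad Y_t\ge y_j\ \text{ if }t\text{ lies in a component of level }j.\tag{13}$$

*Proof.* A given $t$ lies in a component of level $j$ with probability at most $E_j\varepsilon_jL_{m_j}=2^{-j-1}$. Let $j(t)$ be the highest level covering $t$, with $j(t):=0$ if there is none. It is almost surely finite, and $P(j(t)=0)\ge1/2$.

For $j\ge0$ let $F_j$ be the law of $F^{-1}(1-U)$, with $U$ uniform on $(2^{-j-1},2^{-j})$. Then $F=\sum_{j\ge0}2^{-j-1}F_j$, and for $j\in\mathcal J$ the law $F_j$ is carried by $[y_j,\infty)$. Hence
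$$F_*:=\frac{F-\sum_{j\in\mathcal J}P(j(0)=j)F_j}{P(j(0)=0)}$$
is a probability measure with $F_*\le2F$. Take variables $\xi_t$ with law $F_*$ and $\xi_{j,t}$ with law $F_j$, independent of each other and of the components. Put $Y_t:=\xi_{j(t),t}$ if $j(t)>0$, and $Y_t:=\xi_t$ otherwise. This sequence is stationary, has marginal $F$ and satisfies (13).

We use the following fact (see Bradley (2005), Theorem 5.1). Suppose that the σ-algebras $\mathcal A_i\vee\mathcal B_i$, $i\in\mathbb N$, are independent. Then the maximal correlation of $\bigvee\mathcal A_i$ and $\bigvee\mathcal B_i$ is the supremum of the individual maximal correlations, and their β-coefficient is at most the sum of the individual ones.

To compare the times $t\le0$ and $t\ge n$, we therefore need only consider single components whose interval contains both $0$ and $n$. There are $n$ consecutive cuts separating these times. One of them, measured from the left end of the interval, is a multiple of $2^{\lfloor\log_2n\rfloor}$. For this cut $2^l>n$, so Lemma 5b gives $\rho_n\le r_n$.

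A component of level $j$ has β-coefficient at most $2\varepsilon_j$, because both the joint law and the product law give $(\emptyset,\emptyset)$ mass at least $1-2\varepsilon_j$. Thus
$$\beta_n\le\sum_{j:\ 2^{m_j}>n}2^{m_j-j}.$$
If $\kappa_j=\kappa$, then $2^{-j}<2^{1-\kappa}a(2^{\kappa-1})$. So the sum of $2^{-j}$ over these $j$ is at most $2^{2-\kappa}a(2^{\kappa-1})$. If also $2^{m_j}>n$, then $a(2^{\kappa-1})\le a_n$. Consequently $\beta_n\le a_n\sum_{\kappa\ge5}2^{2-3\kappa/4}\le a_n$. □

One more observation serves both theorems. Let $\Psi(y,u)\ge0$ be finite, nondecreasing in $y$ and nonincreasing in $u$. Let $Q_\pm$ be defined like $Q$ for the positive and negative parts of $Y$. Then $Q(u)\le\max\{Q_+(u/2),Q_-(u/2)\}$ and $y_j=Q_+(2^{-j})$. Hence, after replacing $Y$ by $-Y$ if necessary,
$$\int_0^1\Psi(Q(u),u)\,du=\infty\quad\text{implies}\quad\sum_j2^{-j}\Psi(y_j,2^{-j})=\infty.\tag{14}$$

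*Proof (of Theorem 1b).* Apply (14) with $\Psi(y,u)=y\min\{H(u),\log w(y)\}$. Since $\sum2^{-j}y_j<\infty$, we have $\min\{H(2^{-j}),\log w(y_j)\}\to\infty$. In particular, all $r_n$ are positive and $\kappa_j\to\infty$. By (1), the $j$ with $y_j<2^{j/4}$ contribute a finite amount to the series in (14).

Let $\mathcal J$ consist of the sufficiently large $j$ with $y_j\ge2^{j/4}$. For these put
$$v_j:=\lfloor\log_2y_j\rfloor\ge\bar m_j,\qquad\lambda_j:=\Big\lfloor\min\Big\{\tfrac13\log_2L_{\bar m_j},\ \log_2w(2^{v_j})-1\Big\}\Big\rfloor\ge1.$$
Both sequences are nondecreasing and tend to infinity. By (12) and (B),
$$\sum_{j\in\mathcal J}2^{v_j-j}\lambda_j=\infty.$$

In the first step we choose the cluster sizes. Divide $\mathcal J$ into successive finite groups $G_1,G_2,\dots$ as follows. The least unused index $j$ defines $V_g:=v_j$ and $\Lambda_g:=\lambda_j$. The group $G_g$ consists of all unused indices $i$ with $v_i<V_g+\Lambda_g$ and $\lambda_i<2\Lambda_g$. Put
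$$N_g:=V_g+2\Lambda_g,\qquad K_g:=\{V_g+\Lambda_g,\dots,N_g-1\},\qquad M_g:=\sum_{j\in G_g}2^{v_j-j}.$$
We have $V_{g+1}\ge V_g+\Lambda_g$ or $\Lambda_{g+1}\ge2\Lambda_g$. In both cases $V_{g+1}+\Lambda_{g+1}\ge N_g$, so the sets $K_g$ are disjoint. Further $\sum\Lambda_gM_g=\infty$. Choose integers $0\le c_g\le\Lambda_g$ tending to infinity so slowly that
$$\sum_g2^{-c_g}\Lambda_gM_g=\infty.\tag{15}$$
For $j\in G_g$, let $m_j$ be the least $m$ with $L_m\ge2^{N_g+c_g-v_j}$. The exponent lies in $(\Lambda_g,3\Lambda_g]$, and $L_{\bar m_j}\ge2^{3\Lambda_g}$. Hence
$$1\le m_j\le\bar m_j<N_g,\qquad2^{N_g+c_g-v_j}\le L_{m_j}<2^{N_g+c_g-v_j+1}.\tag{16}$$
Let $(Y_t)$ be the sequence of Lemma 6.

In the second step we choose the sampling times. For $k\ge0$ put $s_k:=N_g-k$ if $k\in K_g$, and $s_k:=0$ if $k$ lies in no $K_g$. Partition $\mathbb N$ into successive intervals $W_0,W_1,\dots$ of lengths $2^{k+s_k}$. Let $T_k$ be the set of multiples of $2^{s_k}$ in $W_k$, and enumerate $\bigcup T_k$ increasingly as $(t_n)$. Then $T_k=\{t_n;\ 2^k\le n<2^{k+1}\}$.

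For $k\in K_g$ we have $s_k\le\Lambda_g\le\log_2w(2^{V_g})-1$ and $V_g\le k$. So $2^{s_k}\le w(2^k)/2$ for every $k$. It follows that, for $2^k\le n<2^{k+1}$,
$$t_n\le\sum_{i\le k}2^{i+s_i}\le2^kw(2^k)\le nw(n).$$

In the third step we prove divergence. Let $k\in K_g$ and $j\in G_g$, so that $W_k$ has length $2^{N_g}$. Call a component of level $j$ whose interval lies in $W_k$ *successful* if it has at least $2^{k+c_g-v_j-1}$ points in $T_k$. By Lemma 5a and (16), this has probability at least $\varepsilon_j/12$. There are at least $2^{N_g-1}E_j$ such components. The sum of their success probabilities is therefore at least
$$\frac{2^{N_g-1}\,2^{-j-1}}{12L_{m_j}}\ge\frac{2^{v_j-j-c_g}}{96}.$$
The sum of these bounds over $j\in G_g$, $k\in K_g$ and $g$ diverges, by (15).

The windows are disjoint, so each component enters at most one success event, and all these events are independent. By the second Borel-Cantelli lemma, almost surely infinitely many of them occur. Each window carries only finitely many, so successes occur in infinitely many windows. For such a window, with $k\in K_g$ and $n=2^{k+1}-1$, (13) gives
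$$\frac1n\sum_{i=1}^nY_{t_i}\ge2^{c_g-2}-\frac1n\sum_{i=1}^n|\xi_{t_i}|.$$
The last average converges almost surely by Kolmogorov's law, and $c_g\to\infty$. This proves (4). □

*Proof (of Corollary 1).* If (5) holds, apply Theorem 1a with $r_n=\rho_n$ and $a_n=1$.

Suppose that (5) fails, so that $\int_0^1Q\log w(Q)\,du=\infty$. By (B) and $Q(u)\le\mathbf E|Y|/u$, we have $\log w(Q(u))\le C(1+\log(1/u))$. We define $1=n_1<n_2<\dots$ recursively. Given $n_A$, the function
$$H_A(u):=\sum_{n\ge n_A:\ n^{-A}>nu}\frac1{(A+1)n}$$
exceeds a positive multiple of $\log(1/u)$ for small $u$. So the integral in (2), with $H_A$ in place of $H$, is infinite. By monotone convergence we can choose $n_{A+1}$ such that this integral exceeds $A$ when only the terms $n<n_{A+1}$ of $H_A$ are kept.

Put $r_n:=1/(A+1)$ and $a_n:=n^{-A}$ for $n_A\le n<n_{A+1}$. Then (A) holds and (2) fails. Theorem 1b gives the assertion. □

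## 5 Marcinkiewicz-Zygmund strong laws

Let $1<p<2$ and $S_n:=Y_1+\dots+Y_n$. Shao (1995) proved that $n^{-1/p}S_n\to0$ a.s. for centered, identically distributed variables with a finite $p$-th moment, provided that $\sum\rho_n/n<\infty$. For $p=1$, stationarity makes this rate condition superfluous for ρ-mixing sequences. For $p>1$ it does not, and no sampling is needed to see this.

**Theorem 2.** *Assume (A) and let $1<p<2$.*

*a) Suppose that $\mathbf EY=0$, $\mathbf E|Y|^p<\infty$ and*
$$\int_0^1Q(u)^p\exp\big((p-1)H(u)/140\big)\,du=\infty.\tag{17}$$
*Then there is a stationary sequence with terms distributed like $Y$, with $\rho_n\le r_n$ and $\beta_n\le a_n$, such that $\limsup n^{-1/p}|S_n|=\infty$ a.s.*

*b) Let all $a_n$ be positive. Then $n^{-1/p}S_n\to0$ a.s. for all centered stationary sequences with a finite $p$-th moment, $\rho_n\le r_n$ and $\beta_n\le a_n$ if and only if $\sum r_n/n<\infty$.*

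*Proof.* a) Apply (14) with $\Psi(y,u)=y^p\exp((p-1)H(u)/140)$. Since $\mathbf E|Y|^p<\infty$, the function $H$ is unbounded. By (1), the $j$ with $y_j<2^{j/4}$ again contribute a finite amount. Let $\mathcal J$ consist of the $j$ with $\kappa_j\ge5$ and $y_j\ge2^{j/4}$. Use Lemma 6 with $m_j:=\bar m_j$, and write $\ell_j:=L_{m_j}$. By (12), $\ell_j\to\infty$ and
$$\sum_{j\in\mathcal J}2^{-j}y_j^p\ell_j^{p-1}=\infty.$$
Choose $1\le A_j\le y_j^{p-1}$ tending to infinity so slowly that this series still diverges after its terms are divided by $A_j$. Put $n_j:=(y_j\ell_j)^p/A_j$. Then $n_j\ge y_j\ge2^{m_j}$.

Consider the components $\Gamma_{j,x,e}$ with $1\le x\le n_j$. By Lemma 5a, their probabilities of having at least $\ell_j/2$ points sum to at least
$$\frac{n_j2^{-j}}{48\,\ell_j}=\frac{2^{-j}y_j^p\ell_j^{p-1}}{48A_j}.$$
By independence, almost surely infinitely many levels $j$ have such a component. For each of these levels, let $D_j\subset[1,2n_j]$ be the interval of the first such component.

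Conditionally on all components, the variable $(y_j\ell_j)^{-1}\sum_{t\in D_j}|\xi_t|$ has mean at most $\mathbf E|\xi_0|/\ell_j\to0$. By Fatou's lemma, its lower limit along these $j$ is almost surely zero. So (13) yields $\sum_{t\in D_j}Y_t\ge y_j\ell_j/4$ infinitely often. For such $j$,
$$\max_{n\le2n_j}|S_n|\ge y_j\ell_j/8=(A_jn_j)^{1/p}/8.$$
Since $A_j\to\infty$, the assertion follows.

b) Sufficiency is Shao's theorem. If $\sum r_n/n=\infty$ and all $a_n>0$, then $H(u)\to\infty$ as $u\to0$. Choose $u_i\in(0,1)$ with $\exp((p-1)H(u_i)/140)\ge2^i$. Take a symmetric $Y$ with
$$Q(u)^p=\sum_{i\ge1}2^{-i}u_i^{-1}1_{(0,u_i)}(u).$$
Then $\mathbf E|Y|^p=1$ and (17) holds, so part a) applies. □

The constant in (17) has not been optimized. Unlike Theorem 1, Theorem 2 does not give an exact test for each individual marginal distribution.
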